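# The Last Point in Deep Sets: Universality without Injectivity, and a Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Syed, Nambiar and Siegel proved that universal Deep Sets on $n$ points in $[0,1]^d$ need latent dimension at least $d(n-1)$. Their argument gives up one input point, whereas the known constructions encode all $n$ points injectively. We show that the loss of a point can be real. On a $d$-dimensional domain, if telling apart multisets of $n-1$ points takes more than $3nd/2$ coordinates, then universality on $n$ points takes the same number of coordinates or one more. For $n\ge4$ we also represent every continuous invariant function exactly in dimension $2(n-1)d+2$. Over $d$-dimensional domains this is optimal up to an additive 2, and even on cubes it can be smaller than the dimension of every injective encoder. In the other direction, for even $n$ we raise the bound $d(n-1)$ to $nd$. This is exact for indexed pooling in every dimension, and for Deep Sets in the plane.

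## 1 Introduction

A Deep Sets model [12] computes a function of an unordered list $X=\{x_1,\dots,x_n\}$ as
$$\rho\Big(\sum_{i=1}^n\phi(x_i)\Big),\qquad \phi:K\to\mathbb R^M,\quad \rho:\mathbb R^M\to\mathbb R. \tag{1}$$
We ask how large the latent dimension $M$ must be for these models to approximate every continuous invariant function.

For $K=[0,1]$ the answer is $n$ [11]. For $K=[0,1]^d$, dimension $2nd+1$ suffices [3, 1]. These upper bounds are proved by making the pooled sum injective. Syed, Nambiar and Siegel [10] emphasized that an encoder chosen for a given scalar target has no evident need to be injective. They proved the lower bound $d(n-1)$, spending one point as a label in a Borsuk–Ulam argument, and left open whether that point can be recovered. We study what this last point costs.

Throughout, $n\ge2$, $d\ge1$, and $K$ is a nonempty compact subset of a Euclidean space, of covering dimension at most $d$. Encoders and decoders are continuous; restricting them to multilayer perceptrons does not change the approximation problem.

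We identify a multiset $X\in K^{(n)}:=K^n/\mathfrak S_n$ with the measure $\sum_i\delta_{x_i}$, and write
$$\phi[\mu]=\int\phi\,d\mu,\qquad \operatorname{dist}(X,Y)=\min_{\sigma\in\mathfrak S_n}\max_i|x_i-y_{\sigma(i)}|.$$
Multisets $X,Y$ *collide* if $\phi[X]=\phi[Y]$. An encoder is *$\eta$-injective on $m$ points* if all colliding $X,Y\in K^{(m)}$ have $\operatorname{dist}(X,Y)<\eta$. By compactness, this is an open condition in $C(K,\mathbb R^M)$.

**Definition 1.**

- $M_{\rm univ}(K,n)$ is the least $M$ for which the models (1) are dense in $C(K^{(n)})$.
- $M_{\rm inj}(K,m)$ is the least $M$ such that, for every $\eta>0$, some encoder into $\mathbb R^M$ is $\eta$-injective on $m$ points.
- $M_{\rm ind}(d,n)$ is the least $M$ for which the *indexed* models $\rho(\sum_i\phi_i(x_i))$ are dense in $C(([0,1]^d)^n)$.

For $K=[0,1]^d$ we write $M_{\rm univ}(d,n)$ and $M_{\rm inj}(d,m)$. Table 1 compares our bounds with earlier ones.

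| Work | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Wagstaff et al. [11] | $[0,1]$ | $n$ | $n$ |
| Dym–Gortler [3] | $[0,1]^d$ | $2nd+1$ | – |
| Syed et al. [10] | $[0,1]^d$ | – | $d(n-1)$ |
| **This paper** | $M_{\rm inj}(K,n-1)>3nd/2$ | $M_{\rm inj}(K,n-1)+1$ | $M_{\rm inj}(K,n-1)$ |
| **This paper** | any $K$, $n\ge4$ | $2(n-1)d+2$ | $2(n-1)d$ for some $K$ |
| **This paper** | $[0,1]^d$, $n$ even | – | $nd$, sharp for $d\le2$ |

*Table 1: Bounds on $M_{\rm univ}$.*

### 1.1 Our Contributions

1. Theorem 1 shows that, above the threshold $3nd/2$, universality on $n$ points and approximate injectivity on $n-1$ points need the same dimension up to one coordinate. In this range no lower-bound method can gain more than 1 from the last point.
2. Theorem 2 is an exact superposition theorem in which only one latent coordinate depends on the target. To our knowledge, it gives the first universal Deep Sets in dimensions where no injective encoder exists (Corollaries 1 and 2).
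3. Theorem 3 gives $M_{\rm ind}(d,n)=nd$ for even $n$, and hence $M_{\rm univ}(2,n)=2n$.

## 2 Bounds from injectivity

We begin with the easy direction. It extends the labelling idea of [10].

**Proposition 1.** $M_{\rm univ}(K,n)\ge M_{\rm inj}(K,n-1)$.

*Proof.* Let $\kappa(x,y)=e^{-|x-y|^2}$ and $f_0(X)=\sum_{i,j}\kappa(x_i,x_j)$. For distinct $X,Y\in K^{(n-1)}$, put $\mu=X-Y$ and
$$h(z)=f_0(X+\delta_z)-f_0(Y+\delta_z)=\text{const}+2\int\kappa(z,x)\,d\mu(x).$$
The measure $\mu$ has total mass zero and $\kappa$ is strictly positive definite. Hence $h[\mu]=2\iint\kappa\,d\mu\,d\mu>0$, so $h\not\equiv0$ on $K$.

Fix $\eta>0$. By compactness there is $\gamma>0$ with $\max_K|h|\ge\gamma$ whenever $\operatorname{dist}(X,Y)\ge\eta$. If $X,Y$ collide, then so do $X+\delta_z$ and $Y+\delta_z$ for every $z$. Thus a model approximating $f_0$ with error below $\gamma/2$ has an encoder that is $\eta$-injective on $n-1$ points. ∎

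To obtain numerical consequences we use two estimates that follow from classical embedding obstructions. We claim no novelty for them; the first rests on calculations going back to Chisholm [2] and Hưng [4]. Let $\alpha(m)$ be the number of ones in the binary expansion of $m$, and let $\hat d$ be the least power of two with $\hat d\ge d$.

**Proposition 2.**

(i) $M_{\rm inj}(d,m)\ge md+(\hat d-d)(m-\alpha(m))$.

(ii) Let $L$ be a tripod and let $K$ be the disjoint union of $n$ copies of $L^d$. Then $M_{\rm inj}(K,m)\ge2md$ for $m\le n$.

The proof is in Appendix B.

## 3 Reduction to interpolation on collisions

Our construction allows collisions and corrects the target on them with one extra coordinate. Let
$$\mathcal D=\{X-Y:X,Y\in K^{(n)}\},\qquad Z(\phi)=\{\mu\in\mathcal D:\phi[\mu]=0\}.$$
In the weak-* topology these are compact metrizable spaces, invariant under $\mu\mapsto-\mu$.

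**Definition 2.** An encoder $\phi$ is *interpolating* if every odd continuous $H:Z(\phi)\to\mathbb R$ has the form $H(\mu)=g[\mu]$ for some $g\in C(K)$.

A property of encoders is *generic* if it holds on a dense $G_\delta$ subset of $C(K,\mathbb R^M)$.

### 3.1 Tools from Kolmogorov's superposition theorem

We borrow three ingredients from proofs of Kolmogorov's theorem [7]: coordinates that are constant on small cells, iteration on the residual, and a Baire category argument as in Kahane [5]. The cells come from the following result.

**Ostrand's theorem [8].** For $M\ge d+1$ and $\eta>0$ there are finite families $\mathcal C_1,\dots,\mathcal C_M$ of closed subsets of $K$, called cells, with these properties. Cells have diameter less than $\eta$, the cells of each family are pairwise disjoint, and each point of $K$ is missed by at most $d$ families.

Call $\phi=(\phi_1,\dots,\phi_M)$ *$\eta$-coded* if, for some such families, each $\phi_q$ is constant on every cell of $\mathcal C_q$ and these constants are linearly independent over $\mathbb Q$.

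For each $\eta$, the $\eta$-coded encoders are dense. Indeed, given an encoder, take cells on which it is nearly constant, choose nearby independent constants, and extend the small correction by Tietze's theorem.

Kolmogorov's argument uses the families that miss no input point. Our new ingredient is to use families that miss *exactly one point of a collision*. The value of $\phi_q$ at that point then determines the signed measure $X-Y$ up to a small error.

### 3.2 Properties of generic encoders

**Lemma 1.** If $m\ge1$ and $M>2md$, a generic encoder is injective on $K^{(m)}$.

*Proof.* Let $\phi$ be $\eta$-coded and let $X,Y\in K^{(m)}$ collide. Some family misses none of their $2m$ points. By rational independence, each of its cells contains equally many points of $X$ and of $Y$. Thus $\operatorname{dist}(X,Y)<\eta$. So $\eta$-injectivity is open and dense, and we intersect over $\eta=1,\frac12,\frac13,\dots$ ∎

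The next proposition is the core of the construction.

**Proposition 3 (Interpolation).** If $M>3nd/2$, a generic encoder is interpolating.

*Proof.* Put $\theta=1-\frac1{4nd}$. For an odd $H\in C(\mathcal D)$ with $\|H\|_\infty\le1$, let $U_H$ be the set of encoders $\phi$ for which some $g\in C(K)$ satisfies
$$\|g\|_\infty\le M,\qquad |H(\mu)-g[\mu]|<\theta\quad\text{for all }\mu\in Z(\phi). \tag{2}$$
For fixed $g$, the second condition says that $\phi[\cdot]$ has no zero on a certain compact subset of $\mathcal D$. Hence $U_H$ is open.

Choose $\varepsilon>0$ with $(M+4n)\varepsilon<\frac1{4nd}$. Choose $\eta>0$ so that moving each of the $2n$ points by less than $\eta$ changes $H(X-Y)$ by at most $\varepsilon$. Steps 1–3 show that every $\eta$-coded $\phi$ belongs to $U_H$, which is therefore dense.

*Step 1: the correction.* Fix $q$ and pick a point $z_C$ in each nonempty cell $C\in\mathcal C_q$. Let $\mathcal N_q$ be the finite set of signed measures
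$$\nu=\sum_{j=1}^{n}\delta_{z_{C_j}}-\sum_{j=1}^{n-1}\delta_{z_{C'_j}},\qquad C_j,C_j'\in\mathcal C_q,$$
with repetitions allowed. By rational independence, $\nu\mapsto\phi_q[\nu]$ is injective on $\mathcal N_q$. The closed sets
$$A_\nu=\{x\in K:\phi_q(x)=\phi_q[\nu]\}$$
are thus pairwise disjoint. Define
$$g_q(x)=H(\delta_x-\nu)\qquad\text{for }x\in A_\nu,$$
and extend to $g_q\in C(K)$ with $\|g_q\|_\infty\le1$. Set $g=\frac1{4nd}\sum_qg_q$, so that $\|g\|_\infty\le M$.

*Step 2: one coordinate.* Let $\mu=\sum_i\delta_{x_i}-\sum_i\delta_{y_i}\in Z(\phi)$. Let $b_q$ be the number of these $2n$ points missed by $\mathcal C_q$, counted with multiplicity. Then $\sum_qb_q\le2nd$.

A cell $C\in\mathcal C_q$ lies in $A_\nu$ for $\nu=\delta_{z_C}\in\mathcal N_q$. Since $H(0)=0$, we have $|g_q|\le\varepsilon$ on $C$. Therefore
$$|g_q[\mu]|\le b_q+2n\varepsilon. \tag{3}$$
We claim also that
$$|g_q[\mu]-H(\mu)|\le2n\varepsilon\qquad\text{if }b_q\le1. \tag{4}$$
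Both $g_q[\cdot]$ and $H$ are odd, so we may assume that every point except possibly $x_1$ lies in a cell. Replace those $2n-1$ points by the chosen points of their cells. This produces $\delta_{x_1}-\nu$ with $\nu\in\mathcal N_q$, and it preserves the equation $\phi_q[\mu]=0$. Hence $x_1\in A_\nu$, and $g_q(x_1)=H(\delta_{x_1}-\nu)$ is within $\varepsilon$ of $H(\mu)$. Each other point contributes at most $\varepsilon$ in absolute value. This proves (4).

*Step 3: counting.* If some $b_q=0$, then (3) and (4) give $|H(\mu)|\le4n\varepsilon$. Summing (3) over all coordinates gives
$$|H(\mu)-g[\mu]|\le\tfrac12+(M+4n)\varepsilon<\theta.$$
Otherwise, let $k$ be the number of $q$ with $b_q=1$. Then $k+2(M-k)\le2nd$ and $2M\ge3nd+1$, so
$$nd+1\le k\le2nd.$$
The remaining $b_q$ sum to at most $2nd-k$. Applying (4) to the $k$ coordinates and (3) to the rest,
$$|H(\mu)-g[\mu]|\le\Big(1-\frac k{4nd}\Big)+\frac{2nd-k}{4nd}+M\varepsilon\le1-\frac1{2nd}+M\varepsilon<\theta.$$
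Thus (2) holds.

*Step 4: iteration.* Let $(H_j)$ be a dense sequence in the unit ball of odd continuous functions on $\mathcal D$, and take $\phi$ in the dense $G_\delta$ set $\bigcap_jU_{H_j}$.

An odd $H\in C(Z(\phi))$ extends to an odd continuous function on $\mathcal D$ of the same norm, by Tietze's theorem and antisymmetrization. Normalizing and approximating by some $H_j$, we obtain $g$ with
$$\|g\|_\infty\le M\|H\|_\infty,\qquad \max_{Z(\phi)}|H-g[\cdot]|\le\tfrac{1+\theta}2\|H\|_\infty.$$
The residual is again odd and continuous, so we can repeat. The resulting series of corrections converges uniformly, and its sum represents $H$. ∎

### 3.3 Reduction lemma

**Lemma 2.** Let $\phi$ be interpolating, $f\in C(K^{(n)})$ and $\varepsilon\ge0$. Suppose $|f(X)-f(Y)|\le\varepsilon$ whenever $X,Y$ collide *and have a point in common*. Then there are continuous $g$ and $\rho$ with
$$|f(X)-\rho(\phi[X])-g[X]|\le2\varepsilon\qquad\text{for all }X\in K^{(n)}.$$

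*Proof.* Let $\sigma(t)=\operatorname{sign}(t)\max\{|t|-\varepsilon,0\}$. For colliding $X,Y$ set
$$H(X-Y)=\sigma(f(X)-f(Y)).$$
This is well defined. If $X-Y$ has total variation $2n$, then $X$ and $Y$ are its positive and negative parts. Otherwise every pair representing it has a common point, and the right side is zero.

The function $H$ is odd. It is continuous because $(X,Y)\mapsto X-Y$ is a quotient map from the compact set of colliding pairs onto $Z(\phi)$. Choose $g$ with $H=g[\cdot]$ on $Z(\phi)$, and put $F=f-g[\cdot]$. Then $|F(X)-F(Y)|\le\varepsilon$ for *all* colliding pairs.

If $\varepsilon=0$, then $F$ descends continuously to the compact image of $\phi[\cdot]$, and Tietze's theorem gives $\rho$.

If $\varepsilon>0$, compactness gives $r>0$ such that $|\phi[X]-\phi[Y]|<r$ implies $|F(X)-F(Y)|\le2\varepsilon$. Cover the image by finitely many open balls of radius $r$ with centers $\phi[X_j]$. Take a subordinate partition of unity $(\lambda_j)$ on the image, and extend $\rho=\sum_jF(X_j)\lambda_j$ to $\mathbb R^M$. ∎

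## 4 Main Results

### 4.1 Statement of the bounds

**Theorem 1 (The last point).**
$$M_{\rm inj}(K,n-1)\le M_{\rm univ}(K,n)\le\max\Big\{M_{\rm inj}(K,n-1),\ \Big\lfloor\frac{3nd}2\Big\rfloor+1\Big\}+1.$$

**Theorem 2 (Exact superposition).** Let $M=\max\{2(n-1)d,\lfloor3nd/2\rfloor\}+1$. For a generic $\phi\in C(K,\mathbb R^M)$, every $f\in C(K^{(n)})$ can be written as
$$f(X)=\rho\Big(\sum_{i=1}^n\phi(x_i)\Big)+\sum_{i=1}^ng(x_i)$$
with continuous real-valued $\rho$ and $g$. In particular, latent dimension $2(n-1)d+2$ suffices for exact representation when $n\ge4$.

**Theorem 3 (Indexed pooling).** If $n$ is even, then $M_{\rm ind}(d,n)=nd$.

**Corollary 1 (Cubes).** Let $d=2^j+1\ge9$.

(i) If $n\ge17$, then $M_{\rm univ}(d,n)-M_{\rm inj}(d,n-1)\in\{0,1\}$.

(ii) If $n\ge4$ is a power of two, then $M_{\rm inj}(d,n)-M_{\rm univ}(d,n)\ge d-2n$.

*Proof.* Here $\hat d-d=d-2\ge7d/9$. For $m=n-1\ge16$ we have $\alpha(m)\le m/5$. Proposition 2(i) gives $M_{\rm inj}(d,m)\ge\frac{73}{45}md>\frac32nd$, so Theorem 1 gives (i). For (ii), compare $M_{\rm inj}(d,n)\ge nd+(d-2)(n-1)$ with Theorem 2. ∎

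For example, 104 latent coordinates represent every continuous invariant function of four points in $[0,1]^{17}$, while an injective encoder needs at least 113.

**Corollary 2 (Sharpness).** For every $d\ge1$ and $n\ge4$ there is a $d$-dimensional polyhedron $K$ with
$$2(n-1)d\le M_{\rm univ}(K,n)\le2(n-1)d+2,\qquad M_{\rm inj}(K,n)\ge2nd.$$

*Proof.* Combine Propositions 1 and 2(ii) with Theorem 2. ∎

**Corollary 3 (Even $n$).** If $n$ is even, then $M_{\rm univ}(d,n)\ge nd$ and $M_{\rm univ}(2,n)=2n$.

*Proof.* By [10, Lemma 2], $M_{\rm univ}(d,n)\ge M_{\rm ind}(d,n)$. In the plane, the first $n$ complex power sums determine a multiset of $n$ points. ∎

Power sums also give $M_{\rm inj}(2,n-1)\le2n-2$. So the second term of the maximum in Theorem 1 cannot be deleted.

### 4.2 Proof of Theorems 1 and 2

The lower bound in Theorem 1 is Proposition 1. For the upper bound, let $M$ be the stated maximum, and fix $f$ and $\varepsilon>0$. Choose $\eta>0$ so that $\operatorname{dist}(X,Y)<\eta$ implies $|f(X)-f(Y)|\le\varepsilon$.

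The encoders into $\mathbb R^M$ that are $\eta$-injective on $n-1$ points form a nonempty open set. By Proposition 3, this set contains an interpolating encoder $\phi$. If $X,Y$ collide and share a point, deleting that point shows that $\operatorname{dist}(X,Y)<\eta$. Lemma 2 now approximates $f$ within $2\varepsilon$, using the encoder $(\phi,g)$ into $\mathbb R^{M+1}$.

For Theorem 2, a generic $\phi$ is both injective on $K^{(n-1)}$ and interpolating, by Lemma 1 and Proposition 3. Colliding multisets with a common point are then equal, so Lemma 2 applies with $\varepsilon=0$. ∎

### 4.3 Proof of Theorem 3

Concatenating the inputs gives $M_{\rm ind}(d,n)\le nd$. For the lower bound, put $a=nd/2$, $Q=[-1,1]^a$ and $M=2a-1$. Group the points into two halves and rescale. It suffices to find $f\in C(Q\times Q)$ at positive distance from all functions
$$\rho(\psi_1(x)+\psi_2(y)),\qquad \psi_1,\psi_2:Q\to\mathbb R^M.$$
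Call an ordered pair $(x^+,x^-)$ a *chord*. We use the implication
$$\psi_1(x^+)-\psi_1(x^-)=\psi_2(y^+)-\psi_2(y^-)\ \Longrightarrow\ \psi_1(x^+)+\psi_2(y^-)=\psi_1(x^-)+\psi_2(y^+). \tag{5}$$
Thus $r$ chords on each side, all with the same increment, give $r^2$ collisions but have only $4ar$ parameters. Fix a power of two $r>4a$, and put $s=r^2$.

**The target.** Let $\mathcal P$ be the space of polynomials on $\mathbb R^{2a}$ of degree at most $2r^2$. Chords $(x_k^\pm)_{k\le r}$ and $(y_l^\pm)_{l\le r}$ define $r^2$ measures
$$\delta_{(x_k^+,y_l^-)}-\delta_{(x_k^-,y_l^+)}. \tag{6}$$
Since $\mathcal P$ interpolates on any $2r^2$ points, these measures are linearly independent exactly when they are independent as functionals on $\mathcal P$. This defines an open set $\mathcal O\subset\mathbb R^{4ar}$ of systems of chords.

The pairs in $\mathcal O\times\mathcal P$ for which every functional (6) vanishes form a smooth manifold of dimension $4ar+\dim\mathcal P-r^2<\dim\mathcal P$. Its projection to $\mathcal P$ has measure zero. Fix $f$ outside this projection.

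**A family of chords.** Let $W$ be the space of zero-sum vectors in $\mathbb R^s$. Appendix A constructs a group $P\le\mathfrak S_s$ and, for each $e\ge1$, a closed manifold $T_e\subset W\otimes\mathbb R^e$ with the following properties.

- **(T1)** $T_e$ has dimension $(e-1)(s-1)$ and is invariant under $P$ and $O(e)$. Each element is a list of $s$ distinct points of $\mathbb R^e$ of norm less than $1/2$.
- **(T2)** If $\pi$ deletes one coordinate of $\mathbb R^e$, the induced map $T_e\to W\otimes\mathbb R^{e-1}$ has exactly $|P|$ zeros, all nondegenerate.

Let $I=I_1\sqcup I_2$, where each *side* $I_1,I_2$ is a copy of $[s]=\{1,\dots,s\}$. Let $S$ be the unit sphere of $(\mathbb R^a)^I$, and put
$$\Omega=T_a^2\times S\times T_{2a}^{\,I}.$$
A point of $\Omega$ consists of:

- centers $(c_i)_{i\in I}$, forming an element of $T_a$ on each side;
- a vector $(u_i)_{i\in I}\in S$;
- for each $i\in I$, a list $(p_{il},v_{il})_{l\in[s]}\in T_{2a}$, with $p_{il},v_{il}\in\mathbb R^a$.

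It determines $2s^2$ chords
$$z_{il}^\pm=c_i\pm\tau u_i+\tau^2(p_{il}\pm v_{il}).$$
By compactness, we can fix $\tau>0$ so small that, throughout $\Omega$, all endpoints lie in $Q$ and:

- **(A)** endpoints belonging to different indices $i$ on the same side are distinct;
- **(B)** if $|u_i|\ge(2s)^{-1/2}$, then $z_{il}^+\ne z_{il'}^-$ for all $l,l'$.

**The target separates some pair.** At any point of $\Omega$, some index $i_0$ has $|u_{i_0}|\ge(2s)^{-1/2}$. Suppose $i_0\in I_2$; the other case is symmetric.

The $r^2$ chords belonging to $i_0$ are distinct. So either their plus endpoints or their minus endpoints take at least $r$ values. Choose $r$ of these chords, $y_l^\pm$, for which the endpoints of that sign are distinct. By (B), the measures $\delta_{y_l^-}-\delta_{y_l^+}$ are linearly independent.

Choose chords $x_k^\pm$ from $r$ different indices in $I_1$. By (A), the measures (6) with different $k$ have disjoint supports. For fixed $k$ they are independent, because their second marginals are. So this system of chords lies in $\mathcal O$.

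By the choice of $f$, the continuous function
$$\Delta=\max|f(x^+,y^-)-f(x^-,y^+)|$$
is positive on $\Omega$. Here the maximum runs over all chords $x^\pm$ of side 1 and $y^\pm$ of side 2. Hence $\Delta\ge\gamma$ for a constant $\gamma>0$ that does not depend on the encoders.

**Some point of $\Omega$ has all increments equal.** Let
$$G=(P^s\rtimes P)^2\times\{\pm1\}.$$
Each factor $P^s\rtimes P$ permutes the pairs $(i,l)$ on one side: the outer $P$ permutes $i$, and the inner copies permute $l$. The element $-1$ negates all $u_i$ and $v_{il}$, and so reverses every chord.

The action on $\Omega$ is free. An element fixing a point fixes each $i$, because the centers on a side are distinct. It has sign $+1$ because $u\ne0$. It then fixes each $l$ by (T1).

Let $V$ be $(\mathbb R^M)^{I\times[s]}$ modulo constant arrays, with $-1$ acting by negation. Then
$$\dim\Omega=2(a-1)(s-1)+(2as-1)+2s(2a-1)(s-1)=M(2s^2-1)=\dim V.$$
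We use the standard parity principle. If one smooth equivariant map $\Omega\to V$ has exactly $|G|$ zeros, all nondegenerate, then every continuous equivariant map has a zero. Indeed, the bundle $\Omega\times_GV\to\Omega/G$ then has nonzero top Stiefel–Whitney class.

Let $W_I\cong\mathbb R\oplus W\oplus W$ be the space of zero-sum vectors in $\mathbb R^I$. Split an array into its averages over $l$ and the deviations from them. For the averages, write $\mathbb R^M=\mathbb R^a\oplus\mathbb R^{a-1}$. This gives an equivariant isomorphism
$$V\cong(W_I\otimes\mathbb R^a)\oplus\mathbb R^{a-1}\oplus(W\otimes\mathbb R^{a-1})^2\oplus(W\otimes\mathbb R^{2a-1})^I.$$
Let $\bar u$ be the mean of the $u_i$, let $t$ be its last coordinate, and let $\pi$ delete the last coordinate of $\mathbb R^a$. Consider the map
$$\Big((u_i-\bar u)_i,\quad \pi\bar u,\quad (t\,\pi c_i)_i,\quad (t\,\pi p_{il},\,v_{il})_{i,l}\Big)\in V.$$
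It is equivariant, since $-1$ negates $u$, $t$ and $v$.

Its first two components form a linear map of $u$ with one-dimensional kernel. They therefore have exactly two zeros on $S$, both nondegenerate and both with $t\ne0$. Over each of these, (T2) gives $|P|^{2+2s}$ nondegenerate zeros of the other components. The full differential is block triangular. So there are exactly $2|P|^{2+2s}=|G|$ zeros, all nondegenerate.

Now let $\psi_1,\psi_2$ be arbitrary. The increments $\psi_j(z_{il}^+)-\psi_j(z_{il}^-)$, for $i\in I_j$, define a continuous equivariant map $\Omega\to V$. At a zero of this map all increments agree. By (5), the pair attaining $\Delta$ there has a common latent vector. Every decoder therefore has error at least $\gamma/2$. ∎

## 5 Conclusion

The last input point can behave in two ways. For indexed pooling with even $n$ it costs its full $d$ coordinates, and the bound of [10] rises to the exact value $nd$. For Deep Sets in the range $M_{\rm inj}(K,n-1)>3nd/2$ it costs at most one coordinate. In that range the Gaussian energy $f_0$ of Proposition 1 is a hardest target, up to that one coordinate.

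The upper bounds extend to outputs in $\mathbb R^p$. One uses the same $\phi$ and a separate $g$ for each output, so the final $+1$ in Theorem 1 becomes $+p$.

Several questions are not settled here. The proof of Theorem 3 needs two halves of equal dimension, so it does not cover odd $n$. We do not compute $M_{\rm inj}$ in general, or decide between the two values allowed by Theorem 1. Finally, the encoders in Theorem 2 come from a category argument, and we claim no smoothness or numerical stability for them.

## A Construction of the manifolds $T_e$

These manifolds are standard in the study of configuration spaces [4, 6]. Let $s$ be a power of two, and identify $[s]$ with the leaves of a complete binary tree. Let $P$ be the automorphism group of the rooted tree, so $|P|=2^{s-1}$.

Give the root level 1. For an internal node $b$ at level $k$, let $h_b\in W$ equal $3^{-k}$ on the leaves of its left subtree, $-3^{-k}$ on those of its right subtree, and zero elsewhere. These $s-1$ vectors form a basis of $W$, which $P$ permutes up to sign. Set
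$$T_e=\Big\{\sum_bh_b\otimes\omega_b:\ \omega_b\in S^{e-1}\Big\}\cong(S^{e-1})^{s-1}.$$
Each of the $s$ points has norm less than $\sum_{k\ge1}3^{-k}=1/2$. Two leaves whose paths separate at level $k$ give points at distance at least $2\cdot3^{-k}-2\sum_{l>k}3^{-l}=3^{-k}$. This proves (T1).

In the basis $(h_b)$, the map in (T2) is the product of $s-1$ projections $S^{e-1}\to\mathbb R^{e-1}$. Each has two nondegenerate zeros, which proves (T2).

## B Proof of Proposition 2

**(i)** All cohomology has coefficients in $\mathbb F_2$. Put $e=\hat d-d+1$, so that $1\le e\le d$. For a power of two $s$, let $B_s=T_e/P$, built from the tree with $s$ leaves.

We first show that $z^{\hat d}=0$ for every class $z$ of positive degree on $B_s$. If $e=1$ or $s=1$, the space is a point. Otherwise we use induction and
$$B_{2s}\cong S^{e-1}\times_{\mathbb Z_2}(B_s\times B_s).$$
By the standard description of the quadratic construction [9], its cohomology is spanned by two kinds of classes:

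- products $t^k\mathsf P(z)$, where $t$ comes from the generator of $H^1(\mathbb{RP}^{e-1})$ and $\mathsf P$ is the external square;
- transfers of classes on $S^{e-1}\times B_s\times B_s$.

Now $t^e=0$, the map $\mathsf P$ is multiplicative, and the transfer commutes with squaring. So the claim passes from $B_s$ to $B_{2s}$.

Write $m=\sum_ks_k$ in binary. Let $B=\prod_kB_{s_k}$, which has dimension $N=(e-1)(m-\alpha(m))$. Let $\xi$ be the rank-$m$ bundle on $B$ given by the permutation action. It is the sum of a trivial bundle and the bundles $W_k$ given by the zero-sum representations.

The claim gives $w(\xi)^{\hat d}=1$. For $E=\xi\otimes\mathbb R^d$ it follows that
$$w(E)^{-1}=w(\xi)^{e-1}.$$
The degree-$N$ part of this class is the product of the top classes of the bundles $W_k\otimes\mathbb R^{e-1}$. It is nonzero by (T2).

Using $\mathbb R^e\subset\mathbb R^d$, place scaled copies of the configurations in disjoint balls inside $(0,1)^d$. A unit vector of $E$ is then an unordered list of distinct points $x_1,\dots,x_m$ with displacements $u_i\in\mathbb R^d$. For small fixed $\tau>0$, the multisets $X^\pm=\sum_i\delta_{x_i\pm\tau u_i}$ are distinct. By compactness, their distance is at least some $\eta>0$.

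An $\eta$-injective encoder into $\mathbb R^M$ gives a nowhere-zero, fiberwise odd map $\phi[X^+]-\phi[X^-]$ on the sphere bundle of $E$. Hence $y^M=0$, where $y$ is the first Stiefel–Whitney class of the tautological line bundle on $\mathbb P(E)$. But fiber integration sends $y^{md-1+N}$ to the degree-$N$ part of $w(E)^{-1}$, which is nonzero. Therefore $M\ge md+N$.

**(ii)** Realize $L$ as the set of points of $[0,1]^3$ with at most one nonzero coordinate. Let $\Pi=\{z\in\mathbb R^3:z_1+z_2+z_3=0\}$. For $z\in\Pi$ with $|z|\le1/2$, define $\lambda(z)\in L$ by
$$\lambda(z)_k=\max\Big\{0,\ z_k-\max_{l\ne k}z_l\Big\}.$$
No coordinate can be both the strict maximum and the strict minimum. So $\lambda(z)=\lambda(-z)$ forces both to vanish, and then $z=0$.

Apply $\lambda$ to each component of a point on the sphere of radius $1/2$ in $\Pi^{md}$. This gives $m$ points of $L^d$, which we place in different components of $K$. The resulting map $S^{2md-1}\to K^{(m)}$ sends antipodal points to distinct multisets, and so to multisets at distance at least some $\eta>0$. By the Borsuk–Ulam theorem, no encoder into $\mathbb R^{2md-1}$ is $\eta$-injective on $m$ points. ∎
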